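\documentclass[11pt,a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{thm-restate}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\cost}{\mathsf{cost}}
\DeclareMathOperator{\lcost}{\mathsf{lcost}}
\DeclareMathOperator{\opt}{\mathsf{opt}}
\DeclareMathOperator{\pen}{\mathsf{pen}}
\DeclareMathOperator{\poly}{\mathsf{poly}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}

\title{Approximation thresholds for\\ must-link $k$-median and $k$-means clustering\\ in data streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
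\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We consider Euclidean $k$-median and $k$-means with must-link constraints in insertion-only streams. Every point carries one of $\ell$ colors, points of equal color have to share a cluster, and the task is to output $k$ centers in $\R^d$. For constant $d$, the color coresets of Schmidt and Wargalla yield a $(1+\eps)$-approximation from a summary whose size is linear in $\ell$. We ask for which approximation ratios this dependence can be avoided.

For $k$-means with one pass and $d\ge3$, the threshold for the expected ratio is exactly $5/2$. Every smaller ratio requires $\Omega(\ell)$ bits, already for a suitable constant $k$. Every larger ratio can be achieved in space polynomial in $k$ and $d$ and polylogarithmic in $\ell$, the stream length and the coordinate range. With two passes, or any larger constant number, the threshold is exactly $2$ for $k$-means and exactly the star Steiner ratio of $\R^d$ for $k$-median, in every dimension. For $k$-median with $d\ge3$ we also show that one pass is strictly weaker than two. All results concern space: the algorithms use exhaustive search and do not run in polynomial time.
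\end{abstract}

\section{Introduction}

Let $P$ be a multiset of points in $\R^d$ and let $m\in\{1,2\}$. For $Q\subseteq P$ and a set of centers $C\subseteq\R^d$ we write
\[ \cost(Q,C)=\sum_{x\in Q}\dist(x,C)^m . \]
This is the $k$-median cost if $m=1$ and the $k$-means cost if $m=2$. Now suppose that the points are colored with $\ell$ colors, and call the color classes \emph{groups}. A \emph{must-link constraint}~\cite{WCRS01} forbids splitting a group, so that the cost becomes
\[ \lcost(P,C)=\sum_{\text{groups }G}\lcost(G,C),\qquad\text{where}\quad \lcost(G,C)=\min_{c\in C}\cost(G,c). \]
A point without links is a group of its own. We denote by $\opt$ the minimum of $\lcost(P,C)$ over all sets of at most $k$ centers in $\R^d$.

The input is a stream of at most $n$ colored points from $\{1,\ldots,\Delta\}^d$ in arbitrary order, where $n$, $\ell$ and $\Delta$ are known in advance. A randomized algorithm is an \emph{$\alpha$-approximation} if on every input it outputs a set $C$ of at most $k$ centers with $\E[\lcost(P,C)]\le\alpha\cdot\opt$. It does not have to report the assignment or its cost.

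Schmidt and Wargalla~\cite{SW21} treat must-link constraints as a special case of color constraints. For constant $d$ they compute in one pass a \emph{color coreset} of size $O(\ell k\eps^{-d}\log n)$ for $k$-means and $O(\ell k\eps^{-d}\log^2n)$ for $k$-median, from which a $(1+\eps)$-approximation can be extracted. The factor $\ell$ is harmless when colors stand for a few sensitive attributes. For links it is the main term. If every group consists of two records of the same person, then $\ell=n/2$ and nothing is saved.

One may hope that this is an artifact of the general framework. If the groups arrive one after the other, then for $k$-means we can replace each of them by its weighted centroid and forget the constraint. The difficulty comes from groups that are interleaved.

\begin{example}\label{ex:line}
Let $m=2$ and $k=3$, and let the points occupy the positions $1$, $2$ and $M$ on a line, with $M$ large. If every group stays at one position, then these three positions are the only solution of cost zero. If a single group has one point at $1$ and one at $M$, then the same solution costs about $M^2$, while the optimum costs about $M^2/2$. To beat the ratio $2$, an algorithm has to notice this one group.
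\end{example}

The number $2$ in this example is the price of serving a group from one of its own points.

\begin{definition}
For a finite multiset $Q\subseteq\R^d$ let $v(Q)=\min_{c\in\R^d}\cost(Q,c)$. The \emph{star ratio} is
\[ \rho_{m,d}=\sup_{Q:\,v(Q)>0}\ \min_{q\in Q}\frac{\cost(Q,q)}{v(Q)} . \]
\end{definition}

For $m=2$ and the centroid $\mu(Q)$ we have the familiar identity
\begin{equation}\label{eq:centroid}
\cost(Q,z)=v(Q)+|Q|\cdot\|z-\mu(Q)\|^2 .
\end{equation}
So a random point of $Q$ costs $2v(Q)$ in expectation, and a set of two points shows that $\rho_{2,d}=2$. The number $\rho_{1,d}$ is the \emph{star Steiner ratio} of Fekete and Meijer~\cite{FM00}, who proved $\rho_{1,d}\le\sqrt2$. It equals $1$ on the line, lies in $[4/\pi,1.3631]$ for $d=2$ and in $[4/3,1.3833]$ for $d=3$, and tends to $\sqrt2$ as $d$ grows~\cite{DTX08}.

Our first result is that the star ratio is the exact limit of small space when at least two passes are allowed.

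\begin{theorem}[Several passes]\label{thm:multi}
Let $m\in\{1,2\}$ and $d\ge1$.
\begin{enumerate}
\item[(a)] For every $\alpha$ with $1\le\alpha<\rho_{m,d}$ there are constants $k$ and $\Delta$ such that every $p$-pass $\alpha$-approximation needs $\Omega(\ell/p)$ bits, even if $n=O(\ell)$. For $k$-means one can take $k=3$.
\item[(b)] For all $k$ and $\eps\in(0,1)$ there is a two-pass $(\rho_{m,d}+\eps)$-approximation that uses $\poly(k,d,1/\eps,\log(n\ell\Delta))$ bits.
\end{enumerate}
\end{theorem}

In a single pass, which is the setting of~\cite{SW21}, there is a second obstacle. A group may turn out to be important only after its first points have been forgotten. Our main result determines the exact price of this for $k$-means.

\begin{theorem}[One pass]\label{thm:one}\leavevmode
\begin{enumerate}
\item[(a)] Let $d\ge3$, and let $1\le\alpha<5/2$ for $k$-means or $1\le\alpha<1+\sqrt3/4$ for $k$-median. There are constants $k$ and $\Delta$ such that every one-pass $\alpha$-approximation needs $\Omega(\ell)$ bits, even if $n=O(\ell)$.
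\item[(b)] For all $k$, $d$ and $\eps\in(0,1)$ there is a one-pass $(5/2+\eps)$-approximation for $k$-means that uses $\poly(k,d,1/\eps,\log(n\ell\Delta))$ bits.
\end{enumerate}
\end{theorem}

The constants in the two lower bounds depend on $\alpha$ and $d$. Both bounds also hold for algorithms that achieve ratio $\alpha$ with probability $2/3$ instead of in expectation. Since $1+\sqrt3/4>1.43>\sqrt2$, a second pass helps for both objectives when $d\ge3$.

Thus the factor $\ell$ in~\cite{SW21} cannot be removed by any one-pass summary, whether it is a coreset or not. For $k$-means in $\R^3$ this stays true if the ratio $1+\eps$ is relaxed to $2.49$, while at $2.51$ the dependence on $\ell$ drops to polylogarithmic.

We do not optimize the running time. Both algorithms search exhaustively, within the stated space. We also do not determine the one-pass threshold for $k$-median or for $k$-means with $d\le2$, and we prove Theorem~\ref{thm:one}(b) only for the expected cost.

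\paragraph*{Closely related work}

Color coresets were introduced by Schmidt, Schwiegelshohn and Sohler~\cite{SSS19} for fair clustering and applied to must-link constraints in~\cite{SW21}. A long line of work has since reduced the number of points needed per color~\cite{BFS21,BCJ22,HLLW25,PSSW26}, most recently to $\tilde O(k)\poly(1/\eps)$. Applied color by color, these constructions keep the factor $\ell$. Goyal, Jaiswal and Kumar~\cite{GJK19} give constant-pass approximation schemes in logarithmic space (for constant $k$ and $\eps$) for several constraints, including lower bounds and capacities. They argue that deterministic algorithms of this kind do not exist for chromatic and $l$-diversity constraints. Czumaj, Jiang, Krauthgamer and Vesel\'y~\cite{CJKV22} study Steiner forests on streams of colored points, prove a space lower bound that is linear in the number of colors, and point out that their colors can be read as must-link constraints. We are not aware of earlier space lower bounds or approximation thresholds for must-link $k$-median or $k$-means in streams.

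Several of our tools are borrowed. The proof of Theorem~\ref{thm:multi}(a) is a direct reduction from multiparty set disjointness in the manner of Alon, Matias and Szegedy~\cite{AMS99}. Our sampler combines the online sensitivities of Cohen-Addad, Woodruff and Zhou~\cite{CWZ23} with random scaling~\cite{DLT07,AKO11} and the sample-and-hold method~\cite{GM98,EV02}. Replacing a distribution by an average of $1/\eps$ solutions is the usual Maurey or Frank--Wolfe argument, see~\cite{C10}. The main new ingredients are the cube construction in Lemma~\ref{lem:cubes} and the inequality in Lemma~\ref{lem:key} that matches it.

\section{Lower bounds for several passes and for one pass}

We begin by turning Example~\ref{ex:line} into a proof. In the $r$-party disjointness problem, player $i$ holds a set $A_i\subseteq\{1,\ldots,L\}$. Either the sets are pairwise disjoint, or they have one common element and are otherwise pairwise disjoint. Telling the two cases apart with probability $2/3$ requires $\Omega(L/r^2)$ bits of communication~\cite{BJKS04}.

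\begin{proof}[Proof of Theorem~\ref{thm:multi}(a)]
Fix $\alpha'$ with $\alpha<\alpha'<\rho_{m,d}$ and $Q=\{z_1,\ldots,z_r\}$ with $\min_i\cost(Q,z_i)>\alpha'v(Q)$. For $k$-means we can take $r=2$. After perturbing, translating and scaling, the $z_i$ are distinct and have positive integer coordinates. Let $z_0=z_1+(1,0,\ldots,0)$, $C_0=Q\cup\{z_0\}$ and $k=r+1$. If the scaling factor is large enough, then $z_0\notin Q$ and
\[ \min_{c\in C_0}\cost(Q,c)\ge\alpha'(v(Q)+1). \]
The stream starts with the $k$ points of $C_0$, each with a private color. Then player $i$ inserts one point of color $j$ at $z_i$ for every $j\in A_i$. So $\ell=L+k$ and $n=O(\ell)$.

If the sets are disjoint, then $\opt=0$ and $C_0$ is the only solution of cost zero, so the algorithm outputs $C_0$. Otherwise one group equals $Q$. The points of $Q$ together with an optimal center for $Q$ show that $\opt\le v(Q)+1$. By Markov's inequality, the algorithm then outputs $C_0$ with probability at most $\alpha/\alpha'$. For an algorithm with success probability $2/3$, the two probabilities are at least $2/3$ and at most $1/3$.

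In either case, constantly many independent runs decide disjointness. The players can simulate a run with $s$ bits of memory using $rps$ bits of communication, and hence $s=\Omega(\ell/p)$.
\end{proof}

For one pass we make the algorithm pay twice. It will be short of three centers, and there are many places where it can save them. At one of these places the links require the points to be clustered together anyway. An algorithm that cannot find this place pays for the links there and for the missing centers elsewhere.

\begin{definition}
Let $T=\{x\in\{-1,1\}^3\mid x_1x_2x_3=1\}$ and $o_g=(200g,2,2)$ for $g=1,\ldots,N$. \emph{Cube $g$} has the four \emph{light} vertices $o_g+x$ and the four \emph{heavy} vertices $o_g-x$, where $x\in T$. The multiset $B$ has one point at every light vertex and $H$ points at every heavy vertex, with one color per vertex. The instance $I_g$ consists of $B$ and, for every $x\in T$, one more point at $o_g-x$ that has the color of the point at $o_g+x$. The number of centers is $k=8N-3$.
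\end{definition}

So $I_g$ links the ends of the four long diagonals of cube $g$. Opening $o_g$ and all vertices other than the light vertices of cube $g$ costs $8\cdot3^{m/2}$. We compare this with
\[ \Lambda=3\cdot2^m+4\cdot12^{m/2}\le60 . \]
The quotient $\Lambda/(8\cdot3^{m/2})$ is $5/2$ for $m=2$ and $1+\sqrt3/4$ for $m=1$. The point of the next lemma is that its bound does not depend on $N$.

\begin{lemma}\label{lem:cubes}
Let $\delta\in(0,1/2]$ and $H=\lceil60/\delta^m\rceil$. For every set $C$ of at most $k$ centers there are at most $H+60$ indices $g$ with $\lcost(I_g,C)<\Lambda-40\delta$.
\end{lemma}

\begin{proof}
We may assume that $\cost(B,C)<60$, since otherwise there is no such index. Let each of the $8N$ vertices be served by a closest center. Every vertex is within distance $60$ of its center, and every heavy vertex is within distance $\delta$. In particular, no center serves two cubes.

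A center that serves $j\ge1$ vertices contributes at least $(j-1)(2-\delta)^m$ to $\cost(B,C)$. Indeed, if one of these vertices is heavy, then all others are at distance at least $2-\delta$ from the center. If all are light, they form a regular simplex with edge length $\sqrt8$. By symmetry and convexity its centroid is an optimal center, and it costs $j(4(j-1)/j)^{m/2}\ge2^m(j-1)$.

If $u$ centers serve at least one vertex, then summing gives $\cost(B,C)\ge(8N-u)(2-\delta)^m$. This has two consequences. First, $\cost(B,C)\ge3(2-\delta)^m$. Second, $8N-u<60$, so fewer than $60$ centers serve no vertex. We call those \emph{idle}.

Let $B_g$ be the part of $B$ in cube $g$. Call $g$ \emph{plain} if $\cost(B_g,C)\le\delta^m$ and no idle center is within distance $2$ of $o_g$. At most $60/\delta^m+60\le H+60$ indices are not plain. If $g$ is plain, then every center within distance $2$ of $o_g$ serves a vertex of cube $g$ and is within distance $\delta$ of it. Hence $\dist(o_g,C)\ge\sqrt3-\delta$. For $m=2$, each of the four linked pairs in $I_g$ therefore costs at least $6+2(\sqrt3-\delta)^2\ge12-7\delta$ by~\eqref{eq:centroid}. For $m=1$ it costs at least $\sqrt{12}$ by the triangle inequality. Adding the cost of the other cubes yields
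\[ \lcost(I_g,C)\ge3(2-\delta)^m-\delta^m+4\bigl(12^{m/2}-7\delta\bigr)\ge\Lambda-40\delta. \qedhere\]
\end{proof}

The proof is the same if the cubes lie in a subspace of $\R^d$ with $d>3$.

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
Choose $\delta\in(0,1/2]$ such that $\alpha'=(\Lambda-40\delta)/(8\cdot3^{m/2})$ exceeds $\alpha$. Let $H$ be as in Lemma~\ref{lem:cubes}, and set $\gamma=\min\{2/3,1-\alpha/\alpha'\}$ and $N=\lceil2(H+60)/\gamma\rceil$.

Alice holds independent uniform values $g_1,\ldots,g_L\in\{1,\ldots,N\}$. For all $j$ and all $x\in T$ she inserts a point of color $(j,g_j,x)$ at the heavy vertex $o_{g_j}-x$. She sends the memory state $M$ to Bob, who holds an index $i$. Bob inserts $B$. He gives the color $(i,g,x)$ to the point at $o_g+x$, for all $g$ and $x$, and uses $4N$ new colors for the heavy vertices. So $\ell=4N(L+1)$ and $n=O(\ell)$.

The resulting input is $I_{g_i}$ together with groups of size one at heavy vertices. These cost nothing in the solution described above, so $\opt\le8\cdot3^{m/2}$. Under either notion of approximation, the output $C$ satisfies $\lcost(I_{g_i},C)<\Lambda-40\delta$ with probability at least $\gamma$. Bob lists all indices $g$ with $\lcost(I_g,C)<\Lambda-40\delta$ and guesses one of them at random. By Lemma~\ref{lem:cubes} he finds $g_i$ with probability at least $\gamma/(H+60)\ge2/N$.

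If $M$ were independent of $g_i$, this probability would be at most $1/N$. So the distribution of $(g_i,M)$ has total variation distance at least $1/N$ from the product of its marginals. By Pinsker's inequality, the mutual information satisfies $I(g_i;M)\ge2/N^2$ for every $i$. Since the $g_i$ are independent, the entropy of $M$ is at least $\sum_iI(g_i;M)\ge2L/N^2=\Omega(\ell)$.
\end{proof}

\section{Sampling groups from a stream}\label{sec:sampling}

Both algorithms work on a sample of the groups. As Example~\ref{ex:line} shows, we cannot hope to sample groups according to their constrained cost. We sample them according to their importance for the \emph{unconstrained} problem. A group whose constrained cost is far larger than this importance suggests will typically be missed. But on the scale of that cost its points are very close to centers, so it can be served from near one of its own points.

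From now on let $\eps\le1/2$. We prove the ratios with $O(\eps)$ in place of $\eps$, which suffices after rescaling. A quantity is \emph{small} if it is at most $\poly(k,d,1/\eps,\log(n\ell\Delta))$.

Let $\Gamma$ consist of the points in $[1,\Delta]^d$ whose coordinates are fractions with a common denominator of at most $\lceil nd/\eps\rceil$. Let $\cC$ be the family of nonempty sets of at most $k$ points from $\Gamma$. Then $\log|\cC|$ is small. For $k$-means, $\cC$ contains an optimal solution because $\Gamma$ contains all centroids. For $k$-median, rounding shows that it contains a solution of cost at most $\opt+\eps$.

We store the first $k+1$ distinct locations in the stream. If there are at most $k$, we output them, at a cost of at most $\rho_{m,d}\sum_Gv(G)\le\rho_{m,d}\opt$. So assume that there are more. Then $\cost(P,C)\ge1/2$ for every solution $C$, and thus $\opt\ge1/2$. Every $C\in\cC$ has $\lcost(P,C)\le nd\Delta^2$. Hence failures of total probability $O(\beta)$, where $\beta=\eps/(nd\Delta^2)$, add only $O(\eps)\opt$ to the expected cost. An algorithm that is about to exceed its space bound stops and outputs an arbitrary member of $\cC$.

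We use two known results on unconstrained clustering. Recall that a $(k,\eps)$-coreset for $Q$ is a weighted set whose cost is within a factor $1\pm\eps$ of $\cost(Q,C)$ for all sets $C$ of at most $k$ centers. Let $x_1,x_2,\ldots$ be the stream, let $P_t=\{x_1,\ldots,x_t\}$, and read $0/0$ as $0$.

\begin{theorem}[Known results on unconstrained clustering]\label{thm:known}\leavevmode
\begin{enumerate}
\item[(a)] \emph{\cite{Chen09}} With $\poly(k,d,1/\eps,\log(n\Delta/\beta))$ bits one can maintain a weighted set which, with probability $1-\beta$, is a $(k,\eps)$-coreset for $P_t$ at every time $t$.
\item[(b)] \emph{\cite[Theorem~1.3]{CWZ23}} $\displaystyle\sum_t\sup_{|C|\le k}\frac{\dist(x_t,C)^m}{\cost(P_t,C)}=O(k\log^2(nd\Delta))$.
\end{enumerate}
\end{theorem}

We maintain a $(k,1/2)$-coreset $K_t$ for $P_t$, ignoring the colors. When $x_t$ arrives, we give it the \emph{score} $\sigma(x_t)$, which is the least positive multiple of $1/n$ that is at least
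\[ \frac32\max_{C\in\cC}\frac{\dist(x_t,C)^m}{\cost(K_t,C)} . \]
Write $\sigma(Q)=\sum_{x\in Q}\sigma(x)$, and let $U(C)$ be twice the cost of $C$ on the final coreset. We fix the random choices of the coreset algorithm and assume that it succeeds. Then $\sigma(P)\le\Sigma$ for a known bound $\Sigma=O(k\log^2(nd\Delta))$ with $\Sigma\ge1$. Moreover, for all $Q\subseteq P$ and $C\in\cC$,
\begin{equation}\label{eq:score}
\cost(Q,C)\le\sigma(Q)\,U(C)\qquad\text{and}\qquad 0<U(C)\le3\lcost(P,C).
\end{equation}
(For $m=1$ we ignore the rounding of square roots. It only adds a relative error that can be made negligible compared to that of the coresets.)

The following lemma is proved in Appendix~\ref{app:sampling}.

\begin{restatable}{lemma}{lemSampling}\label{lem:sampling}
Let $\eta\in(0,1/2]$ and $J\ge1$. Using one pass and $\poly(\Sigma,d,1/\eta,\log(Jn\ell\Delta/\beta))$ bits, one can compute the colors of a set $\cS$ of groups and, for every $G\in\cS$, a weight $\omega_G>0$ and the size, centroid and score of a nonempty part $X_G\subseteq G$. For any fixed family of at most $J$ functions $g$ on the groups with $0\le g(G)\le\sigma(G)$, it holds with probability at least $1-\beta$ that
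\[ \Bigl|\sum_{G\in\cS}\omega_G\,g(G)-\sum_Gg(G)\Bigr|\le\eta\ \text{ for all $g$ in the family,}\qquad \sum_{G\in\cS}\omega_G\,\sigma(G\setminus X_G)\le\eta. \]
\end{restatable}

We call $X_G$ the \emph{visible} part and $Y_G=G\setminus X_G$ the \emph{hidden} part of $G$. The hidden parts are negligible for the unconstrained cost. They need not be negligible for the constrained cost, as Alice's points in the lower bound show.

\section{Algorithms for must-link clustering}

With a second pass we can read the sampled groups completely. It then suffices to know that the star ratio is stable under small movements. Write $\rho=\rho_{m,d}$.

\begin{lemma}\label{lem:star}
Every group $G$ and every set of centers $C$ satisfy
\[ \lcost(G,C)\le(\rho+6\eps)\,v(G)+\frac2\eps\cost(G,C). \]
\end{lemma}

\begin{proof}
For $m=2$ we use the inequality
\begin{equation}\label{eq:weak}
\|a+b\|^2\le(1+\eps)\bigl(\|a\|^2+\|b\|^2/\eps\bigr).
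\end{equation}
It shows that the center closest to a random point of $G$ serves $G$ at an expected cost of at most $(1+\eps)(2v(G)+\cost(G,C)/\eps)$.

For $m=1$ let $z$ be an optimal center for $G$. Let $G'$ consist of the points of $G$ within distance $\cost(G,C)/(\eps|G|)$ of $C$, so that $|G'|\ge(1-\eps)|G|$. Some $y\in G'$ has $\cost(G',y)\le\rho\cost(G',z)$. By the triangle inequality, $|G'|\cdot\|y-z\|\le3v(G)$, and therefore $\cost(G\setminus G',y)\le\cost(G\setminus G',z)+6\eps v(G)$. Thus $\cost(G,y)\le(\rho+6\eps)v(G)$. Moving $y$ to its closest center adds at most $\cost(G,C)/\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(b)]
In the first pass we apply Lemma~\ref{lem:sampling} with $\eta=\eps^2/4$ and $J=|\cC|$. In the second pass we compute a $(k,\eps/3)$-coreset for every $G\in\cS$, each with failure probability $\beta/n$. After scaling, it yields a function $f_G$ with $\cost(G,C)\le f_G(C)\le(1+\eps)\cost(G,C)$ for all $C\in\cC$. For the analysis we imagine that this is done for all groups, independently of the sample, and we fix a successful outcome. Define $v_G=\min_{c\in\Gamma}f_G(\{c\})\ge v(G)$ and
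\[ e_G(C)=\min\Bigl\{\min_{c\in C}f_G(\{c\})-v_G,\ \frac2\eps f_G(C)\Bigr\}. \]
The algorithm outputs a set $C\in\cC$ that minimizes $\sum_{G\in\cS}\omega_Ge_G(C)+\eps U(C)$.

By~\eqref{eq:score}, $0\le e_G(C')\le(4/\eps)\sigma(G)U(C')$ for all $C'\in\cC$. So with probability at least $1-\beta$, the sample estimates $\sum_Ge_G(C')$ up to $\eps U(C')$ for all $C'\in\cC$. If $C^*$ is the best solution in $\cC$, it follows that $\sum_Ge_G(C)\le\sum_Ge_G(C^*)+2\eps U(C^*)$.

We also have $\lcost(G,C)\le(\rho+6\eps)v_G+e_G(C)$. This is immediate if the first term attains the minimum in $e_G(C)$, and otherwise it follows from Lemma~\ref{lem:star}. Finally, $v_G+e_G(C^*)\le(1+\eps)\lcost(G,C^*)$. Together,
\[ \lcost(P,C)\le(\rho+6\eps)\sum_G\bigl(v_G+e_G(C^*)\bigr)+2\eps U(C^*)\le(\rho+O(\eps))\opt. \qedhere\]
\end{proof}

We now turn to one pass, so let $m=2$ for the rest of this section. We have to choose centers without knowing where the hidden points are. There are two ways to serve a sampled group: from the center that we intended for its visible part, or from near one of its hidden points. The next lemma, proved in Appendix~\ref{app:key}, mixes the two options. The hidden points enter its right-hand side only through $\cost(G,b)$, which will be charged to the optimum.

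\begin{restatable}{lemma}{lemKey}\label{lem:key}
Let $m=2$, and let $G$ be the disjoint union of $X\ne\emptyset$ and $Y$, with coordinates chosen such that $\mu(X)=0$. There are $p_1,p_2\in[0,1]$ with $p_j|G|\le\frac52|X|$ and $(1-p_j)|G|\le\frac52|Y|$ that have the following property. Let $b\in\R^d$, and let $c$ be a random point with finite support and mean $\bar c$. Let $z_j$ be $c$ with probability $p_j$ and a uniform point of $Y$ otherwise, where these choices are independent of $c$. Then
\[ \E\bigl[\cost(G,z_1)+|G|\cdot\|z_2-b\|^2\bigr]\le4\cost(G,b)-3v(X)+|X|\bigl(2\,\E\|c\|^2-2\|b\|^2+3\langle\bar c,\bar c-b\rangle\bigr). \]
\end{restatable}

The algorithm is designed to make the last term, summed over the sample, almost nonpositive.

\begin{definition}
A \emph{plan} $\Pi$ consists of a set $C\in\cC$ and, for every $G\in\cS$, either a center $c_G\in C$ or the decision to \emph{skip} $G$. Its \emph{displacement} is $a=(a_G)_{G\in\cS}$, where $a_G=0$ if $G$ is skipped and $a_G=c_G-\mu(X_G)$ otherwise. Its \emph{penalty} is
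\[ \pen(\Pi)=U(C)\Bigl(3\eps+\frac5\eps\sum_{G\text{ skipped}}\omega_G\,\sigma(X_G)\Bigr). \]
For displacements we use the inner product $\langle a,a'\rangle=\sum_{G\in\cS}\omega_G|X_G|\langle a_G,a'_G\rangle$ and its norm.
\end{definition}

The algorithm applies Lemma~\ref{lem:sampling} with $\eta=\eps^3/16$ and $J=|\cC|+2$, and sets $q=\lceil1/\eps\rceil$. After the pass it finds plans $\Pi_1,\ldots,\Pi_q$, with center sets $C_i$ and displacements $a^i$, that minimize
\[ \Psi=\frac1q\sum_{i=1}^q\bigl(2\|a^i\|^2+\pen(\Pi_i)\bigr)+\frac32\|\bar a\|^2,\qquad\text{where}\quad\bar a=\frac1q\sum_{i=1}^qa^i . \]
It outputs $C_i$ for a uniformly random $i$. A tuple of plans has a small description and $\Psi$ can be evaluated from the stored data, so the search needs only small space. The last term of $\Psi$ discourages the plans from displacing a group in the same direction, since its hidden points could lie in the opposite one.

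\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Fix an optimal clustering. Let $C^*\in\cC$ be its set of centroids, and let $b_G$ be the centroid of the cluster that contains $G$. Define
\[ F_G(C)=\lcost(G,C)+|G|\cdot\dist(b_G,C)^2 . \]
We may send every optimal cluster as a whole to the center in $C$ that is closest to its centroid. By~\eqref{eq:centroid} this gives $\lcost(P,C)\le\opt+\sum_G|G|\dist(b_G,C)^2$, and hence
\begin{equation}\label{eq:goal}
2\lcost(P,C)\le\opt+\sum_GF_G(C).
\end{equation}
It remains to bound the expectation of $\sum_GF_G(C_i)$ by $(4+O(\eps))\opt$. For any two points $z_1,z_2$, moving them to their closest centers and using~\eqref{eq:weak} shows that
\begin{equation}\label{eq:round}
\frac{F_G(C)}{1+\eps}\le\cost(G,z_1)+|G|\cdot\|z_2-b_G\|^2+\frac{|G|}{\eps}\bigl(\dist(z_1,C)^2+\dist(z_2,C)^2\bigr).
\end{equation}

\emph{Wide groups.} Call $G$ \emph{wide} if $\cost(G,b_G)>\eps^{-2}\sigma(G)\opt$, and \emph{narrow} otherwise. The wide groups have total score at most $\eps^2$. Take $z_1=z_2$ uniformly from $G$ in~\eqref{eq:round}. The first two terms have expectation $2v(G)+\cost(G,b_G)\le3\cost(G,b_G)$. So~\eqref{eq:score} gives, for every $C\in\cC$,
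\begin{equation}\label{eq:wide}
\frac1{1+\eps}\sum_{G\text{ wide}}F_G(C)\le3\sum_{G\text{ wide}}\cost(G,b_G)+2\eps U(C).
\end{equation}

\emph{Passing to the sample.} We have $|G|\dist(b_G,C)^2\le2\cost(G,b_G)+2\cost(G,C)$ and $\lcost(G,C)\le2\cost(G,b_G)+2|G|\dist(b_G,C)^2$. A narrow group therefore satisfies
\[ F_G(C)\le8\cost(G,b_G)+6\cost(G,C)\le8\eps^{-2}\sigma(G)(\opt+U(C)). \]
We use Lemma~\ref{lem:sampling} for the functions $\eps^2F_G(C)/(8\opt+8U(C))$ with $C\in\cC$ and $\eps^2\cost(G,b_G)/\opt$ on the narrow groups, and for $\sigma(G)$ on the wide groups, each extended by zero. Let $\cS'$ be the set of narrow groups in $\cS$. With probability at least $1-\beta$ we get, for all $C\in\cC$,
\begin{align}
\sum_{G\text{ narrow}}F_G(C)&\le\sum_{G\in\cS'}\omega_GF_G(C)+\frac\eps2(\opt+U(C)),\label{eq:s1}\\
\sum_{G\in\cS'}\omega_G\cost(G,b_G)&\le\sum_{G\text{ narrow}}\cost(G,b_G)+\eps\opt,\label{eq:s2}\\
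\sum_{G\in\cS\setminus\cS'}\omega_G\,\sigma(G)&\le2\eps^2,\qquad\qquad\frac5\eps\sum_{G\in\cS}\omega_G\,\sigma(Y_G)\le\frac\eps2.\label{eq:s3}
\end{align}
Fix such a sample. From now on, $\E$ refers to the random index $i$.

\emph{Using the minimality of $\Psi$.} Let $\Pi^*$ be the plan with centers $C^*$ that assigns every $G\in\cS'$ to $b_G$ and skips all other groups. Let $a^*$ be its displacement. Then $\|a^*\|^2\le2\opt$ by~\eqref{eq:centroid} and~\eqref{eq:s2}, and $\pen(\Pi^*)\le39\eps\opt$ by~\eqref{eq:score} and~\eqref{eq:s3}. Comparing with $q$ copies of $\Pi^*$ shows that $2\,\E\|a^i\|^2\le\frac72\|a^*\|^2+\pen(\Pi^*)=O(\opt)$. Replacing only $\Pi_i$ by $\Pi^*$ cannot decrease $\Psi$ either, which means that
\[ 2\|a^i\|^2+\pen(\Pi_i)\le2\|a^*\|^2+\pen(\Pi^*)+3\langle\bar a,a^*-a^i\rangle+\frac3{2q}\|a^*-a^i\|^2 . \]
We average this over $i$. With $R_G=|X_G|\bigl(2\,\E\|a^i_G\|^2-2\|a^*_G\|^2+3\langle\bar a_G,\bar a_G-a^*_G\rangle\bigr)$, the result is $\sum_{G\in\cS}\omega_GR_G+\E\pen(\Pi_i)\le O(\eps)\opt$. For $G\in\cS\setminus\cS'$ we have $a^*_G=0$ and thus $R_G\ge0$. Consequently,
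\begin{equation}\label{eq:min}
\sum_{G\in\cS'}\omega_GR_G+\E\pen(\Pi_i)\le O(\eps)\opt .
\end{equation}

\emph{Narrow groups.} For $G\in\cS'$ define a random point $c$ as follows. Draw $i$. If $\Pi_i$ skips $G$, let $c$ be a uniform point of $X_G$. Otherwise let $c$ be the center that $\Pi_i$ assigns to $G$. The mean of $c-\mu(X_G)$ is $\bar a_G$, and its second moment is at most $\E\|a^i_G\|^2+v(X_G)/|X_G|$. So for $b=b_G$, the right-hand side in Lemma~\ref{lem:key} is at most $4\cost(G,b_G)+R_G$.

We insert the points $z_1,z_2$ from that lemma into~\eqref{eq:round} with $C=C_i$. Let $\chi^i_G\in\{0,1\}$ indicate whether $\Pi_i$ skips $G$, and note that $c\in C_i$ if it does not. By the bounds on $p_j$, the expectation of $|G|\dist(z_j,C_i)^2$ given $i$ is at most $\frac52\bigl(\chi^i_G\cost(X_G,C_i)+\cost(Y_G,C_i)\bigr)$. With~\eqref{eq:score} we obtain
\[ \frac{\E F_G(C_i)}{1+\eps}\le4\cost(G,b_G)+R_G+\frac5\eps\,\E\bigl[U(C_i)\bigl(\chi^i_G\,\sigma(X_G)+\sigma(Y_G)\bigr)\bigr]. \]
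Sum this over $\cS'$ with the weights $\omega_G$, apply \eqref{eq:s1}--\eqref{eq:s3}, and add~\eqref{eq:wide}. Apart from the skipped groups, the coefficients of $U(C_i)$ add up to at most $\eps/2+\eps/2+2\eps=3\eps$. So the penalty covers all terms that involve $U(C_i)$, and
\[ \frac1{1+\eps}\,\E\sum_GF_G(C_i)\le(4+5\eps)\opt+\sum_{G\in\cS'}\omega_GR_G+\E\pen(\Pi_i). \]
By~\eqref{eq:min} the right-hand side is at most $(4+O(\eps))\opt$. Now~\eqref{eq:goal} gives $\E\lcost(P,C_i)\le(5/2+O(\eps))\opt$. As noted in Section~\ref{sec:sampling}, the failure events add only $O(\eps)\opt$.
\end{proof}

\appendix

\section{Groups can be sampled in one pass}\label{app:sampling}

We use the following tail bound of Bellare and Rompel~\cite[Lemma~2.3]{BR94}. If $r\ge4$ is even and $Z$ is a sum of $r$-wise independent random variables with values in $[0,1]$, then for all $A>0$,
\begin{equation}\label{eq:br}
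\Pr\bigl[|Z-\E Z|\ge A\bigr]\le8\Bigl(\frac{r\,\E Z+r^2}{A^2}\Bigr)^{r/2}.
\end{equation}

\lemSampling*

\begin{proof}
Add the function $\sigma$ to the family. Let $r\ge4$ be the least even number with $(n+16J+24)2^{-r}\le\beta$, and set
\[ \xi=\frac{\eta}{8\Sigma},\qquad\tau=\frac{\eta^2}{200\,r\Sigma},\qquad\lambda=\frac{r}{\xi\tau}. \]
Let $W$ be the least power of two that is at least $\max\{\ell,n/\xi\}$. A hash function with a seed of $O(r\log W)$ bits assigns to the groups $r$-wise independent values $t_G$ that are uniform in $\{1/W,2/W,\ldots,1\}$.

When a point $x$ of a group $G$ arrives and $G$ is not yet \emph{tracked}, we start tracking it with probability $\min\{1,\lambda\sigma(x)/t_G\}$, using a fresh coin. In that case $X_G$ consists of $x$ and all later points of $G$, and we maintain its size, sum and score. At the end, $\cS$ is the set of tracked groups with $\sigma(X_G)\ge\tau t_G$, and $\omega_G=\max\{1,\tau/\sigma(X_G)\}$.

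We first bound the space. A group is tracked with probability at most $\lambda\sigma(G)\,\E[1/t_G]\le\lambda\sigma(G)(1+\ln W)$, and these events are $r$-wise independent. So the expected number of tracked groups is at most $A=\lambda\Sigma(1+\ln W)$. Since $A\ge8r$, the bound~\eqref{eq:br} shows that the number exceeds $2A$ with probability at most $8\cdot2^{-r}$.

Next we compare $\cS$ with two sets that depend only on the hash values,
\[ \cS^+=\{G\mid\sigma(G)\ge\tau t_G\}\qquad\text{and}\qquad\cS^-=\{G\mid(1-\xi)\sigma(G)\ge\tau t_G\}. \]
Fix the hash values and $G\in\cS^+$, and consider the shortest prefix of $G$ with score at least $\xi\sigma(G)$. The probability that tracking does not start in this prefix is at most $\exp(-\lambda\xi\sigma(G)/t_G)\le2^{-r}$. So except with probability $n2^{-r}$, every $G\in\cS^+$ is tracked and has $\sigma(G\setminus X_G)\le\xi\sigma(G)$. With $\pi_G=\min\{1,\sigma(G)/\tau\}$ we then have
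\[ \cS^-\subseteq\cS\subseteq\cS^+\qquad\text{and}\qquad\frac1{\pi_G}\le\omega_G\le\frac{1+2\xi}{\pi_G}\quad\text{for }G\in\cS. \]

Now fix $g$ in the family, and let $\gamma=\sum_Gg(G)\le\Sigma$ and $Z^\pm=\sum_{G\in\cS^\pm}g(G)/\pi_G$. Since $\pi_G\ge1/n$, we have $1/W\le\xi\pi_G$. Thus $\Pr[G\in\cS^-]\ge(1-2\xi)\pi_G$ and $\Pr[G\in\cS^+]\le\pi_G$, which gives
\[ \gamma-\eta/4\le\E Z^-\le\E Z^+\le\gamma . \]
Groups with $\sigma(G)\ge2\tau$ always belong to both sets, and every other group contributes at most $2\tau$. We apply~\eqref{eq:br} to the latter contributions, divided by $2\tau$. It shows that each of $Z^+$ and $Z^-$ deviates from its mean by $\eta/4$ or more with probability at most
\[ 8\Bigl(\frac{32r\Sigma\tau+64r^2\tau^2}{\eta^2}\Bigr)^{r/2}\le8\cdot2^{-r}. \]
By the choice of $r$, none of the failures above occurs with probability at least $1-\beta$. In that case every $g$ in the family satisfies
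\[ \gamma-\eta\le Z^-\le\sum_{G\in\cS}\omega_G\,g(G)\le(1+2\xi)Z^+\le\gamma+\eta . \]
The case $g=\sigma$ also yields $\sum_{G\in\cS}\omega_G\,\sigma(G\setminus X_G)\le\xi(\Sigma+\eta)\le\eta$.
\end{proof}

\section{The inequality for partly hidden groups}\label{app:key}

\lemKey*

\begin{proof}
Let $w=|Y|/|X|$. We choose
\[ (p_1,p_2)=\Bigl(\frac3{4w},\,0\Bigr)\ \text{ if }w\ge\frac34,\qquad\qquad(p_1,p_2)=\Bigl(1,\,\frac{1-4w/3}{1+w}\Bigr)\ \text{ if }w\le\frac34 . \]
The two choices agree at $w=3/4$. In both cases $p_j(1+w)\le7/4$ and $(1-p_j)(1+w)\le7w/3$, which gives the stated bounds on $p_j$.

Let $y$ be a uniform point of $Y$, or any fixed point if $Y$ is empty. For a fixed point $z$ set $\phi(z)=\|z\|^2+w\,\E\|y-z\|^2$. By~\eqref{eq:centroid} we have $\cost(G,z)=v(X)+|X|\phi(z)$. So the terms $v(X)$ in the claim cancel, and we have to show that
\[ D=4\phi(b)+2\,\E\|c\|^2-2\|b\|^2+3\langle\bar c,\bar c-b\rangle-\E\phi(z_1)-(1+w)\,\E\|z_2-b\|^2 \]
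is nonnegative.

First let $w\ge3/4$ and write $p=p_1$, so that $pw=3/4$ and $p\le1$. Let $h=\E y$ and $e=h-b$, and let $s=\E\|y-h\|^2$ and $t=\E\|c-\bar c\|^2$ be the two variances. Then
\begin{align*}
\phi(b)&=\|b\|^2+w(\|e\|^2+s), & \E\|y-b\|^2&=\|e\|^2+s,\\
\E\phi(c)&=\|\bar c\|^2+w\|h-\bar c\|^2+ws+(1+w)t, & \E\phi(y)&=\|h\|^2+(1+2w)s .
\end{align*}
We substitute these, use $\E\phi(z_1)=p\,\E\phi(c)+(1-p)\,\E\phi(y)$, and collect terms:
\begin{align*}
D={}&\Bigl(w+p-\frac54\Bigr)s+\Bigl(\frac54-p\Bigr)t+\Bigl(\frac{17}4-p\Bigr)\|\bar c\|^2+\frac32\langle\bar c,e-b\rangle\\
&+2\|b\|^2-\|e\|^2-\frac74\|h\|^2+\bigl(3w\|e\|^2+p\|h\|^2\bigr).
\end{align*}
The coefficients of $s$ and $t$ are positive, because $w+p\ge2\sqrt{wp}=\sqrt3$ and $p\le1$. The last bracket is at least $2\sqrt{3wp}\,\langle e,h\rangle=3\langle e,h\rangle$. Since $h=e+b$, the second line is then at least $\frac14\|e-b\|^2$. Hence
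\[ D\ge\frac{13}4\|\bar c\|^2+\frac32\langle\bar c,e-b\rangle+\frac14\|e-b\|^2=\|\bar c\|^2+\frac14\|3\bar c+e-b\|^2\ge0 . \]

Now let $w\le3/4$. Then $z_1=c$ and
\[ (1+w)\,\E\|z_2-b\|^2=\Bigl(1-\frac{4w}3\Bigr)\E\|c-b\|^2+\frac{7w}3\,\E\|y-b\|^2 . \]
Keep $b$ and the distributions of $c$ and $y$ fixed and regard $w$ as a real parameter. Then $D$ is an affine function of $w$ on $[0,3/4]$. At $w=3/4$ it is nonnegative by the computation above, which is valid for any distribution of $y$. At $w=0$ it equals $\|b\|^2-\langle\bar c,b\rangle+3\|\bar c\|^2\ge0$. So $D\ge0$ on the whole interval.
\end{proof}

\end{document}
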